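# When Is ABCDP Exact? A Sharp Privacy Window for Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

ABCDP, due to Park, Vinaroz and Jitkrittum, makes rejection ABC differentially private by passing maximum mean discrepancies through the sparse vector technique. Its accuracy has been measured against non-private ABC. We ask when its samples follow the *exact* Bayesian posterior. Suppose that it releases $c$ samples from $N$ observations with privacy budget $\epsilon_{total}$, and that the ABC threshold is zero or at most of the order of the noise. We prove that an accepted sample converges to the exact posterior in total variation, for every regular model and every bounded characteristic kernel, if and only if $N^{-1/2}\ll\epsilon_{total}/c=O(1)$. A fixed budget therefore yields $o(\sqrt N)$ asymptotically exact samples, although the data owner knows nothing about the likelihood. The upper limit shows that the noise also protects accuracy. If $\epsilon_{total}/c$ diverges, however slowly, there is a regular model on which the output becomes singular to the posterior along a subsequence.

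## 1 Introduction

Approximate Bayesian computation (ABC) infers the parameters of a simulator by keeping the prior draws whose simulated data resemble the observations. When the observations are sensitive, each accept/reject decision leaks information about them. ABCDP [1] addresses this by adding Laplace noise to the distance and to the similarity threshold. Its main distance is the maximum mean discrepancy (MMD).

The analysis in [1] bounds how often the noise flips a decision of non-private ABC, and how far these flips move a posterior expectation. By this measure, less noise is always better. Non-private ABC is itself an approximation, however, and the modeler wants the posterior. This leads to our question: *for which amounts of privacy noise does ABCDP recover the exact posterior?*

ABCDP can be run with threshold zero, since the noise alone lets proposals through. The privacy budget is then the only tolerance. A fixed budget makes it very tight: the noise has scale $1/N$, whereas the MMD between two samples from the same distribution has scale $1/\sqrt N$. Acceptance can be far too rare for a central limit theorem to describe the accepted datasets. Our contributions are as follows.

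1. We prove a Bernstein–von Mises theorem for unmodified ABCDP, with the full Fisher information, whenever $N^{-1/2}\ll\epsilon_{total}/c=O(1)$. We assume no rate of decay for the kernel's spectrum, no boundedness or smoothness of the score, and no local limit theorem.
2. We show that both ends of this window are sharp. Below it, ABCDP fails on every regular model. Above it, ABCDP fails on some regular model, on which *stronger* privacy would have made it exact.
3. Our main tool is a dimension-free, two-sided Gaussian comparison for sums of bounded random vectors. Its error is multiplicative, so it remains useful for very rare acceptances.

## 2 Background

### 2.1 Approximate Bayesian Computation with MMD

We write $Pg=\int g\,dP$. Let $k$ be a measurable kernel with $k(x,x)\le B_k$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi$. The kernel is *characteristic* if $P\mapsto P\phi$ is injective on probability measures. Gaussian kernels are characteristic.

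For observations $Y^*=(x_1,\dots,x_N)$ and pseudo-data $Y=(y_1,\dots,y_N)$, the empirical MMD is
$$\rho(Y^*,Y)=\|V\|/N,\qquad V=\sum_{i=1}^N\phi(y_i)-\sum_{i=1}^N\phi(x_i).$$
Rejection ABC draws $\theta\sim\pi$ and $Y\sim P_\theta^N$, and accepts $\theta$ if $\rho\le\epsilon_{abc}$.

### 2.2 Differential Privacy and ABCDP

A mechanism is $\epsilon$-DP if replacing one observation changes the probability of any output event by a factor of at most $e^\epsilon$. Such a replacement changes $\rho$ by at most $\Delta_\rho=2\sqrt{B_k}/N$.

ABCDP draws $\hat\epsilon_{abc}=\epsilon_{abc}+\mathrm{Lap}(b)$ and accepts a proposal if $\rho+\mathrm{Lap}(2b)\le\hat\epsilon_{abc}$. It stops after $c$ acceptances. With the option RESAMPLE, it redraws $\hat\epsilon_{abc}$ after each acceptance. By [1, Thm. 4.1], the decisions are $\epsilon_{total}$-DP, where $\epsilon_{total}=2c\Delta_\rho/b$ with this option and $\epsilon_{total}=(c+1)\Delta_\rho/b$ without it. In both cases,
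$$\eta:=\frac{\Delta_\rho}{2b}\in\Big[\frac{\epsilon_{total}}{4c},\ \frac{\epsilon_{total}}{2c}\Big].$$

## 3 Problem formulation

Let $(P_\theta)_{\theta\in\Theta}$ be a dominated model with $\Theta\subset\mathbb R^d$. The observations are i.i.d. from $P=P_{\theta_0}$, where $\theta_0$ is an interior point. A *regular problem* consists of such a model, a prior, and a bounded characteristic kernel, none depending on $N$, with three properties.

1. The model is differentiable in quadratic mean at $\theta_0$, with score $s$ and nonsingular Fisher information $\mathcal I$.
2. Near $\theta_0$, the prior has a density that is continuous and positive at $\theta_0$.
3. For every $\delta>0$, $\inf_{|\theta-\theta_0|\ge\delta}\|P_\theta\phi-P\phi\|>0$.

The third property gives uniformly consistent tests, by Chebyshev's inequality. The classical Bernstein–von Mises theorem [2, Thm. 10.1] then shows that the exact posterior $\Pi_N$ satisfies
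$$\mathrm{TV}\big(\Pi_N,\ \mathcal N(\hat\theta_N,\mathcal I^{-1}/N)\big)\xrightarrow{P}0,\qquad \hat\theta_N:=\theta_0+\frac1N\mathcal I^{-1}\sum_i s(x_i).\tag{1}$$

The modeler supplies i.i.d. proposals until ABCDP stops, which it does almost surely. Every transcript is finite, so the privacy guarantee is unchanged. The parameters $\epsilon_{total}$, $c$ and $\epsilon_{abc}$ may depend on $N$.

Let $\tilde\Pi_N$ be the law of an accepted parameter, given $Y^*$ and the noisy threshold in force. We call ABCDP **asymptotically exact** if $\mathrm{TV}(\tilde\Pi_N,\Pi_N)\to0$ in probability.

## 4 Exactness of ABCDP

Rescaling the distance, threshold and noise together does not affect the algorithm. We may thus take $B_k=1/4$, so that $\|\phi(x)-\phi(x')\|\le1$. We first identify the law of an accepted sample. Let $F$ be the CDF of $\mathrm{Lap}(1)$.

**Lemma 4.1.** *Given $Y^*$ and the noisy thresholds, the accepted parameters are independent. With $u=\hat\epsilon_{abc}/2b$ and $w_u=F(u-\eta\|V\|)$,*
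$$\tilde\Pi_N(d\theta)\propto L_u(\theta)\,\pi(d\theta),\qquad L_u(\theta)=\mathbb E_{Y\sim P_\theta^N}w_u .$$
*Moreover, for any probability measures $R,R'$,*
$$\tfrac12e^{-|u|}\le w_u\,e^{\eta\|V\|}\le\tfrac12e^{|u|},\tag{2}$$
$$\big|\log\mathbb E_{R^N}w_u-\log\mathbb E_{R'^N}w_u\big|\le N(e^\eta-1)\,\mathrm{TV}(R,R').\tag{3}$$

Supplementary Sec. A contains the proof.

### 4.1 Effect of acceptance on the pseudo-data

By (2), an accepted dataset simulated at $\theta_0$ has, up to a factor $e^{2|u|}$, the law
$$Q(dY)=e^{-\eta\|V\|}P^N(dY)/L,\qquad L=\mathbb E_{Y\sim P^N}e^{-\eta\|V\|}.$$
Acceptance aligns $Y$ with $Y^*$ on functions of moderate norm in $\mathcal H$. We must show that it does not distort other statistics of $Y$. We use the classical identity
$$e^{-\eta\|V\|}=\mathbb E_Z\exp\Big(-\frac{\eta^2}{2Z^2}\|V\|^2\Big),\qquad Z\sim\mathcal N(0,1),\tag{4}$$
to pass to Gaussian weights. For a probability measure $R$, put $\xi_R=\phi-R\phi$ and $\Sigma_R=R[\xi_R\otimes\xi_R]$, and define
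$$\Psi_R(t)=\log\det(I+tN\Sigma_R),\qquad D_R(t)=\mathrm{tr}\big[tN\Sigma_R(I+tN\Sigma_R)^{-1}\big].$$
The second quantity is the effective dimension familiar from kernel ridge regression.

**Lemma 4.2 (Gaussian comparison).** *Let $0<t\le1$ and $S=\sum_{i=1}^N\xi_R(y_i)$, with $y_i$ i.i.d. from $R$. For every $z\in\mathcal H$,*
$$\log\mathbb Ee^{-t\|S+z\|^2/2}\le-\tfrac12\Psi_R(t)+\tfrac12tD_R(t),$$
$$\log\mathbb Ee^{-t\|S\|^2/2}\ge-\tfrac12\Psi_R(t)-\tfrac12tD_R(t)-t.$$

We prove this in Supplementary Sec. B. For a Gaussian $S$ and $z=0$, the exact value would be $-\Psi_R(t)/2$. Informally, the values of $t$ that matter in (4) have $tD_P(t)$ of order $\eta^2$. A bounded privacy loss per sample therefore keeps the error in the lemma bounded. The next result, proved in Supplementary Sec. C, makes use of this.

**Proposition 4.1.** *For all $\bar\eta,\delta>0$ there is $C=C(\bar\eta,\delta)$ with the following property. For every $N$, $P$, bounded kernel and $0<\eta\le\bar\eta$, there is an event $\mathcal E$ for $Y^*\sim P^N$, of probability at least $1-\delta$, such that*
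$$\mathbb E\Big[\mathbf 1_{\mathcal E}\ \mathbb E_Q\exp\sum_{i=1}^Ng(y_i)\Big]\le C\exp\big(CN\,Pg^2\big)$$
*for every $g$ with $Pg=0$ and $\|g\|_\infty\le1$.*

Thus sums over an accepted dataset have the same order of magnitude as sums over an i.i.d. sample, however rare acceptance is.

It can be very rare. By (4), Lemma 4.2 and $\Psi_P\ge D_P$, we have $L\le e^{-D_P(t)/4}+e^{-\eta^2/2t}$ for $t\le1/2$. If $\eta$ is fixed and the eigenvalues of $\Sigma_P$ are of order $j^{-\alpha}$, then $-\log L$ is at least of order $N^{1/(1+\alpha)}$.

### 4.2 Convergence of ABCDP to the exact posterior

**Theorem 4.2.** *Assume $0\le\epsilon_{abc}=O(b)$. For either RESAMPLE option, ABCDP is asymptotically exact on every regular problem if and only if $\eta\sqrt N\to\infty$ and $\eta$ is bounded. More precisely:*

1. *If $\eta\sqrt N\to\infty$ and $\eta$ is bounded, it is asymptotically exact on every regular problem.*
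2. *If $\liminf\eta\sqrt N<\infty$, it is asymptotically exact on no regular problem.*
3. *If $\eta$ is unbounded, there is a regular problem with $d=1$ on which $\mathrm{TV}(\tilde\Pi_N,\Pi_N)\to1$ in probability along a subsequence. If also $\eta=o(\sqrt N)$, its kernel can be any prescribed Gaussian kernel on $\mathbb R$.*

For the first statement, we split the score into a function in $\mathcal H$ and a remainder that is small in $L^2(P)$. Acceptance matches the first part to the data, and Proposition 4.1 controls the second. The second statement holds because the noise makes $\log L_u$ too flat.

The third statement comes from a selection bias. Consider a region so diffuse that simulated points in it never lie near observed ones. Each such point adds a constant to $\|V\|^2$, which is of order $N$, and so lowers the acceptance probability by a fraction of order $\eta/\sqrt N$. The number of accepted points in that region then falls by about $\eta$ standard deviations, and the inferred parameter follows. The full proof is in Supplementary Sec. D.

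**Corollary 4.3.** *Fix $\epsilon_{total}$ and a regular problem, and let $0\le\epsilon_{abc}=O(b)$. ABCDP is asymptotically exact if and only if $c=o(\sqrt N)$. In that case, the accepted parameters $\vartheta_1,\dots,\vartheta_c$ satisfy*
$$\mathbb E\Big|\frac1c\sum_{i=1}^cf(\vartheta_i)-\Pi_Nf\Big|\le c^{-1/2}+o(1),$$
*uniformly over functions $|f|\le1$, which may depend on $N$ and $Y^*$. If also $c\to\infty$, their coordinatewise median equals $\hat\theta_N+o_P(N^{-1/2})$. It is thus an asymptotically efficient $\epsilon_{total}$-DP estimator.*

The short proof is in Supplementary Sec. E.

## 5 Related Work

For a fixed number of summary statistics, Frazier et al. [3] and Li and Fearnhead [4] derive Gaussian limits for ABC. These carry only the information in the summaries, and the tolerance only needs to be small enough. For distances between whole datasets, Bernton et al. [5] and Legramanti et al. [6] prove concentration. Nguyen [7] obtains minimax contraction rates with growing summaries. The closest result on limiting shape that we know is Frazier's [8, Thm. 4.2]. It assumes a local limit law for the empirical measure, is centered at a minimum distance estimator, and gives efficiency for the Hellinger distance. We make no such assumption, and obtain the exact posterior for every fixed bounded characteristic kernel.

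Efficiency under privacy is known when the data owner can compute with the model. Smith [9] aggregates non-private estimators, and Foulds et al. [10] perturb the sufficient statistics of exponential families. The tempered posterior of Wang et al. [11] requires a bounded log-likelihood and inflates the variance. Gong [12] and Awan et al. [13] study posteriors given a privatized release. Our result concerns the posterior given the raw data, reached through accept/reject decisions alone. We know of no earlier counterpart to the upper end of the window.

Gaussian approximations on balls, such as [14], have additive errors, which can be much larger than the acceptance probabilities here. The upper bound in Lemma 4.2 adapts the complex shift of McBryan and Spencer [15]. The lower bound uses a martingale of linearly tilted measures, as in stochastic localization [16], and resembles the self-balancing walk of [17]. The tilt in Supplementary Sec. C is a penalized maximum likelihood fit in a kernel exponential family.

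## 6 Summary and Discussion

We determined the noise levels at which ABCDP recovers the exact posterior on all regular problems. Bounded privacy loss per sample, introduced to protect individuals, is also the precise condition that excludes the selection bias of matching datasets too closely.

The theorem concerns well-specified i.i.d. models and gives no convergence rate. It allows as many simulations as the algorithm needs, which can be superpolynomially many. The counterexample depends on the sequence $\eta$. We do not treat thresholds with $\epsilon_{abc}/b\to\infty$, where the comparison (2) loses an unbounded factor. Whether every threshold $o(N^{-1/2})$ gives exactness inside the window remains open.

---

# Supplementary

## A PROOF OF LEMMA 4.1

We have $\rho/2b=\eta\|V\|$, so a proposal is accepted with probability $w_u$. The proposals and their noises are i.i.d., which gives the independence and the formula for $\tilde\Pi_N$. The bounds $\frac12\min(1,e^x)\le F(x)\le\frac12e^x$ give (2).

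Since $\log F$ is 1-Lipschitz, changing one $y_i$ changes $w_u$ by a factor of at most $e^\eta$. Integrating out the other coordinates therefore leaves a function $f$ with $\sup f\le e^\eta\inf f$. For such a function, $R'f\le(1+(e^\eta-1)\mathrm{TV}(R,R'))Rf$. Replacing the $N$ marginals one at a time gives (3). ∎

## B PROOF OF LEMMA 4.2

Write $\Sigma=\Sigma_R$. By projecting onto its leading eigenvectors and passing to the limit, we may assume that $\mathcal H$ is finite-dimensional. For the upper bound, note that projection only decreases $\|S+z\|$.

For real $n\ge0$, let $A_n=(n\Sigma+t^{-1}I)^{-1}$. Integrating each eigenvalue gives
$$\int_0^N\mathrm{tr}(\Sigma A_n)\,dn=\Psi_R(t),\qquad\int_0^N\mathrm{tr}(\Sigma A_n^2)\,dn=tD_R(t).\tag{5}$$

**Upper bound.** Let $W\sim\mathcal N(0,tI)$. Let $\zeta=\phi(y)-\phi(y')$ for independent $y,y'\sim R$, so that $\|\zeta\|\le1$ and $\mathbb E\,\zeta\otimes\zeta=2\Sigma$. Set $U(W)=\frac12\mathbb E_\zeta[1-\cos\langle W,\zeta\rangle]$. Then $|Re^{i\langle W,\xi_R\rangle}|^2=1-2U(W)\le e^{-2U(W)}$, and hence
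$$\mathbb Ee^{-t\|S+z\|^2/2}=\mathbb Ee^{i\langle W,S+z\rangle}\le\Phi(N),\qquad\Phi(n):=\mathbb Ee^{-nU(W)}.$$
Let $\mathbb E_n$ denote expectation over $W$ reweighted by $e^{-nU(W)}/\Phi(n)$. Then
$$(\log\Phi)'(n)=\tfrac12\mathbb E_\zeta\big[\mathbb E_n\cos\langle W,\zeta\rangle-1\big].$$

Fix $\zeta$, and put $h=A_n\zeta$ and $v=\langle h,\zeta\rangle$. Note that
$$v=n\langle h,\Sigma h\rangle+\|h\|^2/t,\qquad0\le v\le\|h\|\le1.$$
Shift $W$ to $W+ih$ in the Gaussian integral $\mathbb E[e^{i\langle W,\zeta\rangle-nU(W)}]$. This is valid because the function in brackets is entire and bounded on strips. Using $\operatorname{Re}\cos(x+iy)\le\cos x+\cosh y-1$, we get
$$\mathbb E_n\cos\langle W,\zeta\rangle\le\exp\Big(-v+\frac{\|h\|^2}{2t}+\frac n2\mathbb E_{\zeta'}[\cosh\langle h,\zeta'\rangle-1]\Big)\le\exp\Big(-\frac v2+\frac{v\|h\|^2}4\Big).$$
Here $\zeta'$ is a copy of $\zeta$, and the last step uses $\cosh y-1\le y^2/2+y^4/4$ for $|y|\le1$.

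Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the right side is at most $1-v/2+\|h\|^2/2$. Averaging over $\zeta$ gives
$$(\log\Phi)'(n)\le-\tfrac12\mathrm{tr}(\Sigma A_n)+\tfrac12\mathrm{tr}(\Sigma A_n^2).$$
Now integrate and apply (5).

**Lower bound.** By Jensen's inequality, every law $\mathbb M$ of the $N$ points satisfies
$$-\log\mathbb E_{R^N}e^{-t\|S\|^2/2}\le\mathrm{KL}(\mathbb M\|R^N)+\tfrac t2\mathbb E_{\mathbb M}\|S\|^2.\tag{6}$$
We construct $\mathbb M$ sequentially, starting from $R_N=R$. For $n=N,\dots,1$, write $\xi_n=\xi_{R_n}$ and $\Sigma_n=\Sigma_{R_n}$. Draw $y_n\sim R_n$, and set
$$h_n=((n-1)\Sigma_n+t^{-1}I)^{-1}\xi_n(y_n),\qquad dR_{n-1}=(1-\langle h_n,\xi_n\rangle)\,dR_n.$$
As $\|h_n\|\le t\le1$, this is a probability measure. The vector $h_n$ has conditional mean zero, so $R_N,R_{N-1},\dots$ is a martingale. In particular, $\mathbb E\Sigma_n\preceq\Sigma$.

Consider $M_n=\sum_{j>n}\phi(y_j)+nR_n\phi-NR\phi$. We have $M_N=0$, $M_0=S$, and
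$$M_{n-1}-M_n=\xi_n(y_n)-(n-1)\Sigma_nh_n=h_n/t.$$
Thus $t\,\mathbb E\|S\|^2=\sum_n\mathbb E\|h_n\|^2/t$. The chain rule and the martingale property give
$$\mathrm{KL}(\mathbb M\|R^N)=\sum_{j=1}^N\mathbb E\,\mathrm{KL}(R_j\|R)=\sum_{n=1}^N(n-1)\,\mathbb E\,\mathrm{KL}(R_{n-1}\|R_n).$$
For $|x|\le1$ we have $(1+x)\log(1+x)-x\le(x^2+|x|^3)/2$. Therefore
$$\mathrm{KL}(R_{n-1}\|R_n)\le\tfrac12(1+\|h_n\|)\langle h_n,\Sigma_nh_n\rangle.$$
Also, $(n-1)\langle h_n,\Sigma_nh_n\rangle+\|h_n\|^2/t=\langle h_n,\xi_n(y_n)\rangle\le\|h_n\|$. So the right side of (6) is at most
$$\frac12\sum_{n=1}^N\mathbb E\big[\langle h_n,\xi_n(y_n)\rangle+\|h_n\|^2\big]=\frac12\sum_{n=1}^N\mathbb E\,\mathrm{tr}\,\varphi_{n-1}(\Sigma_n),$$
where
$$\varphi_n(\lambda)=\frac\lambda{n\lambda+1/t}+\frac\lambda{(n\lambda+1/t)^2}.$$

Each $\varphi_n$ is increasing and concave. Indeed, $\varphi_0$ is linear, and for $n>0$ we have $n\varphi_n=1-(1-t)r-tr^2$ with $r=(1+tn\lambda)^{-1}$. Hence $\mathrm{tr}\,\varphi_n$ is monotone and concave on positive matrices, and $\mathbb E\,\mathrm{tr}\,\varphi_{n-1}(\Sigma_n)\le\mathrm{tr}\,\varphi_{n-1}(\Sigma)$. Finally, $\varphi_n$ decreases in $n$, so (5) gives
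$$\sum_{n=0}^{N-1}\mathrm{tr}\,\varphi_n(\Sigma)\le2t+\Psi_R(t)+tD_R(t).\qquad∎$$

## C PROOF OF PROPOSITION 4.1

Constants $C$ depend only on $\bar\eta$ and $\delta$. Write $\xi=\xi_P$, $\Sigma=\Sigma_P$ and $a=\sum_i\xi(x_i)$, and let $\|\cdot\|_p$ be the $L^p(P)$ norm.

For $m\in\mathcal H$, put $\bar m=\langle m,\xi\rangle$. Both the supremum norm and the oscillation of $\bar m$ are at most $\|m\|$. For a bounded function $f$, let $P_f$ be the probability measure proportional to $e^fP$. We will use that $R'\le\kappa R$ with $\kappa\ge1$ implies $\Sigma_{R'}\preceq\kappa\Sigma_R$ and $D_{R'}\le\kappa D_R$.

Define
$$\Lambda_t(g)=\mathbb E_{P^N}e^{\sum_ig(y_i)-t\|V\|^2/2},\qquad J_t(m)=N\log Pe^{\bar m}-\langle m,a\rangle+\frac{\|m\|^2}{2t}.$$
Completing the square shows that, for every $m$,
$$\Lambda_t(g)=e^{J_t(m)}\,(P_{\bar m}e^g)^N\ \mathbb E_{P_{\bar m+g}^N}e^{-t\|V+m/t\|^2/2}.\tag{7}$$
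The strongly convex function $J_t$ has a minimizer $m_t$, which satisfies
$$NP_{\bar m_t}\xi+m_t/t=a.\tag{8}$$
Thus $V+m_t/t$ is centered under $P_{\bar m_t}^N$. The upper bound of Lemma 4.2 applies to (7) for every $m$ and $g$. The lower bound applies when $m=m_t$ and $g=0$.

**Step 1: large values of $t$ can be discarded.** Choose $K$ such that $x^2+Ke^{-x}\ge5\bar\eta^2$ for all $x\ge0$. Let $t_1$ be the largest $t\le1/20$ with $tD_P(t)\le K$, and put $t_*=2t_1$. Then $t_*D_P(t_*)\le4K$. We claim that $\Lambda_{t_*}(0)\le CL$.

By (4) and monotonicity in $t$,
$$L\ge\Lambda_{t_1}(0)\,\mathbb P(Z^2\ge\eta^2/t_1)\ge C^{-1}e^{-\bar\eta^2/t_1}\Lambda_{t_1}(0).$$
This proves the claim if $t_1=1/20$. Otherwise $t_1D_P(t_1)=K$. Put $m=m_{t_1}$, $R=P_{\bar m}$ and $D=D_R(t_1)$, so that $t_1D\ge Ke^{-\|m\|}$. Use (7) with this $m$ at both $t_1$ and $t_*$. Since $\Psi_R(t_*)-\Psi_R(t_1)\ge D\log2$ and $D_R(t_*)\le2D$, Lemma 4.2 gives
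$$\log\frac{\Lambda_{t_*}(0)}{\Lambda_{t_1}(0)}\le-\frac{\|m\|^2}{4t_1}-\frac{\log2}2D+\frac52t_1D+t_1\le1-\frac{\|m\|^2+t_1D}{5t_1}\le1-\frac{\bar\eta^2}{t_1}.$$
The claim follows.

With $\tau=\min(\eta^2/Z^2,t_*)$, we have $\mathbb E_Z\Lambda_\tau(0)\le L+\Lambda_{t_*}(0)\le CL$. Therefore
$$\mathbb E_Qe^{\sum_i g(y_i)}\le\frac{\mathbb E_Z\Lambda_\tau(g)}L\le C\sup_{t\le t_*}\frac{\Lambda_t(g)}{\Lambda_t(0)}.\tag{9}$$

**Step 2: the event $\mathcal E$.** In this section, let $A_t=(N\Sigma+t^{-1}I)^{-1}$ and $l_t=A_ta$. Define $\mathcal E$ by
$$t_*\langle a,A_{t_*}a\rangle\le C,\qquad\sup_{t\le t_*}NP\bar l_t^{\,4}\le C.$$
The first quantity has mean $t_*D_P(t_*)\le4K$.

For the second, write $t\,\partial_t\bar l_t(y)=\sum_i\langle z,\xi(x_i)\rangle$ with $z=A_t^2\xi(y)/t$. Let $v(y)=\langle\xi(y),A_t\xi(y)\rangle\le t$. The summands are independent, centered and bounded by $t$, and their total variance is at most $v(y)$. So their sum has fourth moment at most $3v^2+t^2v\le4tv$. Since $NPv=D_P(t)$,
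$$\mathbb E\,NP(t\,\partial_t\bar l_t)^4\le4tD_P(t)\le16Kt/t_*.$$
As $l_t\to0$ when $t\to0$, it follows that
$$\mathbb E\sup_{t\le t_*}N^{1/4}\|\bar l_t\|_4\le\int_0^{t_*}(16Kt/t_*)^{1/4}\frac{dt}t=8K^{1/4}.$$
Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\delta$ for large $C$.

**Step 3: linearizing the tilt.** Work on $\mathcal E$, with $t\le t_*$. Put $\alpha^2=\langle a,A_ta\rangle$. Then $\|l_t\|^2\le t\alpha^2\le C$.

Let $M=\|m_t\|$ and $x^2=NP\bar m_t^2$. We have
$$P_{\bar m_t}\bar m_t=\int_0^1\mathrm{Var}_{P_{r\bar m_t}}(\bar m_t)\,dr\ge P\bar m_t^2\int_0^1e^{-rM}dr\ge\frac{P\bar m_t^2}{1+M}.$$
Taking the inner product of (8) with $m_t$ therefore gives
$$\frac{x^2}{1+M}+\frac{M^2}t\le\alpha\Big(x+\frac M{\sqrt t}\Big).$$
Hence $M^2\le\alpha\sqrt t\,M+t\alpha^2(1+M)/4$, which implies $M\le C$.

Write $dP_{\bar l_t}/dP=1+\bar l_t+r_t$. Taylor expansion gives $\|r_t\|_2\le C\|\bar l_t\|_4^2\le C/\sqrt N$. By the definition of $l_t$, we have $\nabla J_t(l_t)=NP[r_t\xi]$. On the segment from $m_t$ to $l_t$, the Hessian of $J_t$ is at least $N\Sigma/C$. Thus
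$$N\|\bar l_t-\bar m_t\|_2^2\le C\langle\nabla J_t(l_t),l_t-m_t\rangle\le CN\|r_t\|_2\|\bar l_t-\bar m_t\|_2.$$
The map $f\mapsto dP_f/dP$ is Lipschitz in $L^2(P)$ on uniformly bounded functions. We conclude that
$$\big\|dP_{\bar m_t}/dP-1-\bar l_t\big\|_2\le C/\sqrt N.\tag{10}$$

**Step 4: the ratio in (9).** Let $\sigma^2=NPg^2$, $R=P_{\bar m_t}$ and $R'=P_{\bar m_t+g}$. Both measures have $P$-densities in $[1/C,C]$. So $tD_R(t)$ and $tD_{R'}(t)$ are at most $C$. By (7) and Lemma 4.2,
$$\log\frac{\Lambda_t(g)}{\Lambda_t(0)}\le N\log Re^g+\tfrac12\big(\Psi_R(t)-\Psi_{R'}(t)\big)+C.$$
Let $v'=\langle\xi_{R'},(N\Sigma_{R'}+t^{-1}I)^{-1}\xi_{R'}\rangle\in[0,t]$. Then $NR'v'^2\le tD_{R'}(t)\le C$. Concavity of $\log\det$ and the bound $\Sigma_R\preceq R[\xi_{R'}\otimes\xi_{R'}]$ give
$$\Psi_R(t)-\Psi_{R'}(t)\le N(R-R')v'\le CN\|g\|_2\,(R'v'^2)^{1/2}\le C\sigma.$$
Next, $\log Re^g\le Rg+Rg^2$, and (10) gives $NRg\le NP[g\bar l_t]+C\sigma$. Consequently,
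$$\log\frac{\Lambda_t(g)}{\Lambda_t(0)}\le X(t)+C(1+\sigma^2),\qquad X(t):=NP[g\bar l_t].\tag{11}$$

**Step 5: the supremum over $t$.** If $t_*\sigma^2>1$, then on $\mathcal E$,
$$X(t)\le\sigma\langle a,A_{t_*}a\rangle^{1/2}\le C\sigma/\sqrt{t_*}\le C\sigma^2,$$
and we are done. Suppose that $t_*\sigma^2\le1$.

Let $(\lambda_j,e_j)$ be the eigenpairs of $\Sigma$ with $\lambda_j>0$. Put $g_j=P[g\bar e_j]/\sqrt{\lambda_j}$ and $q_j(t)=tN\lambda_j/(1+tN\lambda_j)$. Then
$$X(t)=\sum_i\bar f_t(x_i),\qquad f_t=\sum_jq_j(t)\,g_j\lambda_j^{-1/2}e_j.$$
The function $\psi(t)=N\sum_jq_j(t)g_j^2$ is continuous and nondecreasing. By Bessel's inequality it is at most $\sigma^2$. Since $q_j(t)\le\min(1,tN\lambda_j)$, for $t'\le t\le t_*$ we have
$$NP(\bar f_t-\bar f_{t'})^2\le\psi(t)-\psi(t'),\qquad\|f_t-f_{t'}\|^2\le t_*\big(\psi(t)-\psi(t')\big).$$

By repeated bisection, partition $[0,t_*]$ into $2^j$ intervals, on each of which $\psi$ increases by at most $2^{-j}\sigma^2$. Multiplied by $2^{j/2}$, the increment of $X$ on such an interval is a sum of independent centered terms bounded by 1, with total variance at most $\sigma^2$. If $M_j$ is the largest absolute value of these rescaled increments, then $\mathbb Ee^{4M_j}\le2^{j+1}e^{C\sigma^2}$.

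Since $X(0)=0$, telescoping gives $\sup_tX(t)\le\sum_{j\ge0}2^{-j/2}M_j$. Note that $\sum_j2^{-j/2}<4$. Hölder's inequality, with weights $p_j\propto2^{-j/2}$ summing to one, gives
$$\mathbb Ee^{\sup_tX(t)}\le\prod_j(\mathbb Ee^{4M_j})^{p_j}\le Ce^{C\sigma^2}.$$
Together with (9) and (11), this completes the proof. ∎

## D PROOF OF THEOREM 4.2

The variable $u=\epsilon_{abc}/2b+\mathrm{Lap}(1/2)$ is bounded in probability and independent of $Y^*$. We keep the notation $\xi$, $a$, $\bar m$ of Sec. C. We write $\theta=\theta_0+h/\sqrt N$ and $G_Nf=N^{-1/2}\sum_if(x_i)$.

### Proof of the first claim

It suffices to treat an arbitrary bounded deterministic sequence $u$. Let $\eta\le\bar\eta$, and set $\mathcal R(h)=L_u(\theta)/L_u(\theta_0)$. We begin with three facts.

**(a) Approximation by the kernel.** Suppose $g\in L^2(P)$ is centered and nonzero, with $P[g\xi]=0$. Normalizing $g_+P$ and $g_-P$ gives two distinct probability measures with the same embedding, which is impossible. Hence $\{\bar f:f\in\mathcal H\}$ is dense among the centered functions in $L^2(P)$.

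Differentiability in quadratic mean gives $P_\theta\phi-P\phi=P[(\theta-\theta_0)^\top s\,\xi]+o(|\theta-\theta_0|)$. The linear term is injective by the same argument. With the third regularity property, this yields $\gamma\in(0,1]$ such that
$$\|P_\theta\phi-P\phi\|\ge\gamma\min(|\theta-\theta_0|,1)\quad\text{for all }\theta.\tag{12}$$

**(b) Accepted distances are small.** Let $\kappa_N=-\log L/(\eta\sqrt N)$. We claim that $\kappa_N\to0$ in probability. The vectors $N^{-1/2}\sum_i\xi(y_i)$, with $Y\sim P^N$, and $N^{-1/2}a$ are independent and identically distributed. Their laws are tight, by the central limit theorem in $\mathcal H$.

Given $\kappa,\delta>0$, partition a compact set of probability at least $1-\delta$ into $J$ cells of diameter at most $\kappa$, with $J$ independent of $N$. With probability at least $1-2\delta$, the cell containing $N^{-1/2}a$ has mass at least $\delta/J$. In that case $L\ge(\delta/J)e^{-\kappa\eta\sqrt N}$. The claim follows because $\eta\sqrt N\to\infty$.

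Since $\mathbb E_Qe^{\eta\|V\|}=1/L$, Jensen's inequality gives
$$\mathbb E_Qe^{\alpha\|V\|/\sqrt N}\le e^{\alpha\kappa_N}\qquad\text{for }0\le\alpha\le\eta\sqrt N.\tag{13}$$

**(c) Truncation.** Put $\varepsilon=|\theta-\theta_0|$. As $\varepsilon\to0$, there are probability measures $P'_\theta=e^{\ell_\theta}P$ with
$$\mathrm{TV}(P_\theta,P'_\theta)=o(\varepsilon^2),\qquad\|\ell_\theta\|_\infty\to0,\qquad\|\ell_\theta-(\theta-\theta_0)^\top s\|_2=o(\varepsilon).$$
To see this, let $r=\sqrt{p_\theta/p_{\theta_0}}-1$. By differentiability in quadratic mean, the $P$-singular part of $P_\theta$ has mass $o(\varepsilon^2)$, and $\|2r-(\theta-\theta_0)^\top s\|_2=o(\varepsilon)$. Hence $\beta^{-1}P[r^2\mathbf 1_{|r|>\beta}]=o(\varepsilon^2)$ for every fixed $\beta>0$, and so also for some $\beta(\varepsilon)\to0$.

Take $P'_\theta\propto(1+r\mathbf 1_{|r|\le\beta(\varepsilon)})^2P$. Its normalizing constant is $1+o(\varepsilon^2)$, and the three properties follow. Expanding $Pe^{\ell_\theta}=1$ also gives
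$$P\ell_\theta=-\tfrac12(\theta-\theta_0)^\top\mathcal I(\theta-\theta_0)+o(\varepsilon^2).$$

**The near region.** Fix $\delta>0$, and take $\mathcal E$ from Proposition 4.1. Given a small $\beta\in(0,1/2)$, use (a) to choose $f\in\mathcal H^d$ with $P|s-\bar f|^2\le\beta^4/4$. Define
$$g_h=\ell_\theta-P\ell_\theta-h^\top\bar f/\sqrt N.$$
By (c), we can choose $\beta'\le\min(1,1/\bar\eta)$ so small that, whenever $|h|\le\beta'\eta\sqrt N$,
$$NPg_h^2\le\beta^4|h|^2,\qquad\|g_h\|_\infty\le\beta,\qquad|h|\,\|f\|/\beta\le\eta\sqrt N.$$
Call this range of $h$ the near region.

Let $Q_u\propto w_uP^N$. By (2), $Q_u\le CQ$. Replacing $P_\theta$ by $P'_\theta$ using (3), we obtain
$$\mathcal R(h)=\exp\big(h^\top G_N\bar f-\tfrac12h^\top\mathcal Ih+r_N(h)\big)\ \mathbb E_{Q_u}e^{T_1+T_2},$$
where $T_1=\langle h^\top f,V\rangle/\sqrt N$ and $T_2=\sum_ig_h(y_i)$. The remainder satisfies $|r_N(h)|\le\omega(|h|/\sqrt N)|h|^2$ for a deterministic $\omega$ that tends to zero at zero. Shrinking $\beta'$, we may assume that $|r_N(h)|\le h^\top\mathcal Ih/4$ and that the prior density is bounded in the near region.

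Let $\mathcal E'=\mathcal E\cap\{\kappa_N\|f\|\le\beta,\ |G_N\bar f|+|G_Ns|\le C\}$. This event has probability at least $1-2\delta$ for large $N$. Here and in the rest of the near-region argument, $C$ does not depend on $\beta$. By convexity,
$$|e^{T_1+T_2}-1|\le\beta\big(e^{|T_1|/\beta}+e^{|T_2|/\beta}\big).$$
Apply (13) to the first term, and Proposition 4.1 with $g=\pm g_h/\beta$ to the second. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal E'}|\mathbb E_{Q_u}e^{T_1+T_2}-1|\big]\le C\beta\big(e^{|h|}+e^{C\beta^2|h|^2}\big).$$
For small $\beta$, the right side has integral at most $C\beta$ against $e^{C|h|-h^\top\mathcal Ih/4}dh$.

Dominated convergence removes $r_N$ and the variation of the prior density. Replacing $G_N\bar f$ by $G_Ns$ costs at most $C\,\mathbb E|G_N(\bar f-s)|\le C\beta^2$. Therefore
$$\mathbb E\,\mathbf 1_{\mathcal E'}\int_{\rm near}\Big|\mathcal R(h)\frac{\pi(\theta)}{\pi(\theta_0)}-e^{h^\top G_Ns-h^\top\mathcal Ih/2}\Big|\,dh\le C\beta+o(1).\tag{14}$$

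**The far region.** Let $|h|>\beta'\eta\sqrt N$, and put $\Delta=\|P_\theta\phi-P\phi\|$ and $\lambda=\gamma\beta'\eta$. Then $\lambda\le\min(\eta,\Delta)$ by (12). Project $V$ onto the direction of $P_\theta\phi-P\phi$ and apply Hoeffding's lemma:
$$\mathbb E_{P_\theta^N}e^{-\eta\|V\|}\le e^{-\lambda N\Delta+\lambda\|a\|+N\lambda^2/8}\le e^{-\lambda N\Delta/2+\eta\|a\|}.$$
Using (2), (12), (b) and $\|a\|=O_P(\sqrt N)$, we get, uniformly in this region,
$$\mathcal R(h)\le C\exp\Big(\eta\sqrt N\big[O_P(1)-\tfrac12\gamma^2\beta'\min(|h|,\sqrt N)\big]\Big).$$
Here $\min(|h|,\sqrt N)\ge\beta'\eta\sqrt N\to\infty$. So with probability tending to one, $\mathcal R(h)\le e^{-\min(|h|,\sqrt N)}$ throughout the region. As the prior has a bounded density near $\theta_0$, it follows that $N^{d/2}\int_{\rm far}\mathcal R\,d\pi\to0$ in probability. The Gaussian integrand in (14) also has vanishing mass there.

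Now let $N\to\infty$, then $\beta\to0$, then $\delta\to0$. In the coordinate $h$, the measure $N^{d/2}\mathcal R\,d\pi/\pi(\theta_0)$ differs from $e^{h^\top G_Ns-h^\top\mathcal Ih/2}dh$ by $o_P(1)$ in variation norm. The latter measure has mass bounded away from zero. Normalizing and applying (1) proves the claim.

### Proof of the second claim

Pass to a subsequence on which $\eta\sqrt N$ is bounded. Near $\theta_0$ we have $\mathrm{TV}(P_\theta,P)\le C|\theta-\theta_0|$. So (3) gives $|\log\mathcal R(h)|\le C|h|$ there, for every $u$.

In the coordinate $h$, let $U_M$ be the unit ball centered at $(M,0,\dots,0)$. For fixed $M$ and large $N$,
$$\tilde\Pi_N(U_M)\ge\tfrac12e^{-C(M+2)}\,\tilde\Pi_N(U_0).$$
With probability at least $1/2$, $|G_Ns|\le C$. On that event, the Gaussian in (1) gives $U_0$ mass at least some $\gamma>0$, and gives $U_M$ mass at most $e^{-\gamma M^2}$ for large $M$. For a sufficiently large fixed $M$, these bounds contradict asymptotic exactness.

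### Proof of the third claim

Pass to a subsequence on which $\eta\to\infty$. It is now convenient to take $B_k=1$. This replaces $\eta$ by $\eta/2$ in Lemma 4.1, and we rename that quantity $\eta$.

**The model.** We construct a distribution $P$ on countably many atoms, each labeled 0 or 1, giving each label mass $1/2$. Set $P_\theta(x)=2\theta P(x)$ for label 1 and $P_\theta(x)=2(1-\theta)P(x)$ for label 0. Take the uniform prior on $(0,1)$ and $\theta_0=1/2$. This problem is regular for every bounded characteristic kernel. Given $N$ points of which $n$ have label 1, the posterior is $\mathrm{Beta}(n+1,N-n+1)$.

Let $\Pi^\circ_N(d\theta)\propto\mathbb E_{P_\theta^N}e^{-\eta\|V\|}\,d\theta$. By (2), $\tilde\Pi_N\le e^{2|u|}\Pi_N^\circ$. In view of (1), it suffices to find $P$ and $N_1<N_2<\cdots$ such that
$$\mathbb E\,\Pi^\circ_{N_r}\big(|\theta-\tfrac12|\le r/\sqrt{N_r}\big)<1/r\qquad\text{for every }r.\tag{15}$$

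**One idealized stage.** Fix $r$ and $q\in(0,1/2)$. Let $P_{\mathsf O}$ be a distribution on a finite set $\mathsf O$ with linearly independent features, giving each label mass $1/2$. Put
$$P=(1-2q)P_{\mathsf O}+qP_{\mathsf A}+qP_{\mathsf B},$$
where the block $\mathsf A$ has label 1 and the block $\mathsf B$ has label 0. Features of different blocks are orthogonal. Each draw from $\mathsf A$ has a new unit feature, orthogonal to all others. For $\mathsf B$ we use one of two choices:

- (i) In general, $\mathsf B$ is a single atom with feature zero.
- (ii) If $\eta=o(\sqrt N)$, $P_{\mathsf B}$ is uniform on $M=\lceil\eta\sqrt N\rceil$ atoms with orthonormal features.

Write $n_E$ and $n_E^*$ for the numbers of simulated and observed points in $E$, and put $V_x=n_x-n_x^*$. Let $V_{\mathsf O}$ be the part of $V$ coming from $\mathsf O$. Then
$$\|V\|^2=\|V_{\mathsf O}\|^2+n_{\mathsf A}+n^*_{\mathsf A}+\sum_{x\in\mathsf B}V_x^2,$$
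with the last sum omitted in case (i). We show that the expectation in (15) tends to zero as $N\to\infty$ in this idealized model. Constants below do not depend on $N$.

By Markov's inequality, the following hold with probability arbitrarily close to one if $C$ is large:

- $|n_E^*-NP(E)|\le C\sqrt N$ when $E$ is $\mathsf A$, $\mathsf B$, or an atom of $\mathsf O$;
- in case (ii), $\sum_{x\in\mathsf B}(n_x^*-Nq/M)^2\le CN$.

Fix such observations and any $\theta$ with $|\theta-\frac12|\le r/\sqrt N$. Then $\mathbb E_{P_\theta^N}\|V\|^2\le CN$. By Jensen's inequality, $\mathbb E_{P_\theta^N}e^{-\eta\|V\|}\ge e^{-C_0\eta\sqrt N}$ for a constant $C_0$. Let $Q_\theta\propto e^{-\eta\|V\|}P_\theta^N$.

Call $Y$ *good* if $\|V\|\le(C_0+1)\sqrt N$ and, in case (ii), at least half of the atoms of $\mathsf B$ have $|V_x|\ge\beta\sqrt{N/M}$. For a small constant $\beta$ and large $N$,
$$Q_\theta(Y\text{ is not good})\le2e^{-\sqrt N}.\tag{16}$$
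For the first requirement, this follows from the bound on the normalizing constant. For the second, give the sample a Poisson size of mean $N$. This size equals $N$ with probability at least $1/(e\sqrt N)$. The counts in $\mathsf B$ become independent Poisson variables, with means of order $N/M\to\infty$. Each lies in a given interval of length $2\beta\sqrt{N/M}$ with probability at most $C\beta$. So under $P_\theta^N$, the second requirement fails with probability at most
$$e\sqrt N\,2^M(C\beta)^{M/2}\le e^{-(C_0+1)M}.$$
Dividing by the normalizing constant gives (16).

For good $Y$, linear independence gives $n_x=NP(x)+O(\sqrt N)$ for each $x\in\mathsf O$. Hence, with $n$ the number of simulated points of label 1,
$$n_{\mathsf A}+n_{\mathsf B}=2qN+O(\sqrt N),\qquad n-N\theta=n_{\mathsf A}-qN+O(\sqrt N).\tag{17}$$

**Moving one point.** Replace one simulated point in $\mathsf A$ by a draw from $P_{\mathsf B}$. Let $\Gamma(Y)$ be the expected factor by which this multiplies $e^{-\eta\|V\|}$. Fix $K$. We claim that, for some $\gamma>0$ and large $N$,
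$$\Gamma(Y)\ge1+\gamma\eta/\sqrt N$$
whenever $Y$ is good and $|n_{\mathsf A}-qN|\le(K+1)\sqrt N$.

Put $\tau=\eta/\|V\|$. This is of order $\eta/\sqrt N$, since $n_{\mathsf A}^*\le\|V\|^2\le CN$. In case (i), the move lowers $\|V\|^2$ by 1, so $\Gamma\ge e^{\tau/2}$.

In case (ii), a move to $x$ changes $\|V\|^2$ by $2V_x$. It thus increases $\|V\|$ by at most $V_x/\|V\|$. Using $e^{-z}\ge1-z+\frac13\min(z^2,1)$, we get
$$\Gamma\ge\frac1M\sum_{x\in\mathsf B}e^{-\tau V_x}\ge1-\frac{\tau(n_{\mathsf B}-n^*_{\mathsf B})}M+\frac16\min\Big(\frac{\tau^2\beta^2N}M,1\Big).$$
The middle term is $O(1/\sqrt N)$ by (17), while the last term is of order $\eta/\sqrt N$. This proves the claim.

Let $p_j=Q_\theta(n_{\mathsf A}=j)$. A move can be made at $n_{\mathsf A}$ positions and reversed at $n_{\mathsf B}+1$ positions. Therefore
$$p_{j-1}\ge\mathbb E_{Q_\theta}\Big[\mathbf 1_{n_{\mathsf A}=j}\ \frac{n_{\mathsf A}}{n_{\mathsf B}+1}\ \frac{1-\theta}\theta\ \Gamma\Big].$$
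For $|j-qN|\le(K+1)\sqrt N$ and good $Y$, both fractions are $1+O(1/\sqrt N)$. Since $\eta\to\infty$, for large $N$ we obtain
$$p_{j-1}\ge\Big(1+\frac{\gamma\eta}{2\sqrt N}\Big)\big(p_j-2e^{-\sqrt N}\big).$$
Iterating $\lfloor\sqrt N\rfloor$ times and summing over $j$ gives
$$Q_\theta\big(|n_{\mathsf A}-qN|\le K\sqrt N\big)\le\Big(1+\frac{\gamma\eta}{2\sqrt N}\Big)^{-\lfloor\sqrt N\rfloor}+CNe^{-\sqrt N}\to0.$$
By (16) and (17), $Q_\theta(|n-N\theta|\le K\sqrt N)\to0$ for every $K$, uniformly over $|\theta-\frac12|\le r/\sqrt N$.

Now consider the joint law $\Pi_N^\circ(d\theta)Q_\theta(dY)$. The weight $e^{-\eta\|V\|}$ does not involve $\theta$, so the law of $\theta$ given $Y$ is still $\mathrm{Beta}(n+1,N-n+1)$. Hence $|n-N\theta|>K\sqrt N$ has probability at most $2/K^2$. It follows that
$$\Pi_N^\circ\big(|\theta-\tfrac12|\le r/\sqrt N\big)\le2/K^2+o(1).$$
As $K$ is arbitrary, inequality (15) holds in the idealized model for all large $N_r$ in the subsequence.

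**Assembling the stages.** At a fixed $N$, the weights lie in $[e^{-2\eta N},1]$ and depend continuously on the Gram matrix of the $2N$ points. The strict inequality (15) therefore survives if we make $P_{\mathsf A}$ uniform on sufficiently many atoms, and then perturb the Gram matrix slightly. It also survives any sufficiently small change of $P$ in total variation.

In case (i), give the atom of $\mathsf B$ a small nonzero feature, orthogonal to all others. In case (ii), place the atoms of $\mathsf A\cup\mathsf B$ on $\mathbb R$, sufficiently far from each other and from $\mathsf O$, and use the prescribed Gaussian kernel. In both cases the enlarged finite set has linearly independent features, so it can serve as $\mathsf O$ at the next stage.

Start from two atoms, one of each label, with orthonormal features in case (i). At stage $r$, first choose $q_r$, then $N_r$, and then the new atoms. Let the $q_r$ decrease so fast that the distributions converge in total variation, and the later stages together preserve each earlier inequality (15). The limit $P$ then satisfies (15) for all $r$. The final kernel is Gaussian in case (ii). In case (i) it is diagonal with positive entries on a countable space. Both are bounded and characteristic. ∎

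## E PROOF OF COROLLARY 4.3

For fixed $\epsilon_{total}$, the sequence $\eta$ is bounded, and $\eta\sqrt N\to\infty$ exactly when $c=o(\sqrt N)$. The equivalence follows from the first two claims of Theorem 4.2.

Condition on $Y^*$ and on the noisy thresholds, which are identically distributed. By Lemma 4.1, the accepted parameters are then independent. So the expected error is at most $c^{-1/2}+2\,\mathbb E\,\mathrm{TV}(\tilde\Pi_N,\Pi_N)$.

Finally, apply this bound to the indicators of $\{\sqrt N(\theta-\hat\theta_N)_j\le\delta\}$ and $\{\sqrt N(\theta-\hat\theta_N)_j\le-\delta\}$. By (1), their posterior probabilities converge to limits above and below $1/2$, respectively. If $c\to\infty$, the $j$th sample median therefore lies within $\delta/\sqrt N$ of $(\hat\theta_N)_j$ with probability tending to one. ∎
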